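\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ct}{\mathcal{C}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A Maximum Principle without Controllability for Time-Optimal\\ Bilevel Sweeping Control of an Infinite Population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns a minimum-time bilevel problem in which a coordinator translates a compact set with $C^2$ boundary. Each member of a population stays in this set with least effort, following a sweeping process with a truncated normal cone. Pereira and Khalil stated a maximum principle for one representative individual in a ball, under controllability assumptions. We prove a maximum principle of Gamkrelidze's type for any compact family of noninteracting individuals, who may have effort budgets. The data are continuous, the drift is Lipschitz in the state, and the velocity--effort sets are convex. No controllability, constraint qualification or calmness is assumed. The costates are measures, and they enter the coordinator's conditions through an integral over the population. The conditions are normal if both levels are fully controllable and there are no budgets. Two examples show that the lower level state constraint multiplier can have unbounded variation for one individual, and that every nonzero individual costate can be an impulse for a continuum. The proof penalizes finite subpopulations, with estimates that do not depend on their size.
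\end{abstract}

\section{Introduction}\label{sec:intro}

This article establishes a Maximum Principle of Gamkrelidze's type (cf.\ \cite{G,AKP}) for a minimum-time bilevel problem whose lower level is a possibly infinite family of sweeping control problems. Our starting point is the main theorem of Pereira and Khalil \cite{PK}, in which a crowd confined to a moving ball is represented by a single individual. A coordinator who must leave nobody behind has to account for every individual, and Example~\ref{ex:2} shows that all finite samples of the population may give the wrong minimum time.

Sweeping processes go back to Moreau \cite{Mo}. Maximum principles for a single system with the full normal cone were obtained in \cite{BK,AC,dPFS,ZNS}, and free final times are treated in the recent works \cite{BRB,CMNP}. The bilevel model originates in \cite{KP}. Besides \cite{PK}, the work closest to ours is \cite{CKMNP}, which considers finitely many discs with one representative each, on a fixed horizon, under controllability and partial calmness. In \cite{CKS}, the sweeping term of a single system is written as a nonregular mixed constraint. Under a closed range assumption, this gives finitely additive multipliers but no maximum condition. For ordinary differential equations, compact families of systems are treated in \cite{Vmm}, and in \cite{APS} with mixed constraints under a constraint qualification. We know of no earlier maximum principle for an infinite family of truncated sweeping processes.

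The individuals are labelled by the points $a$ of a compact metric space $A$. They are confined to the translate $Q_1+y(t)$ of a set $Q_1=\{h\le0\}\subset\R^n$, where $|\nabla h|=1$ on $\partial Q_1$. The model has two levels:
\begin{itemize}
\item At the upper level, the coordinator steers $y$ inside $S=\{h_H\le 0\}$ to an exit $E\subset\partial S$ in minimum time.
\item At the lower level, each individual minimizes the effort needed to stay in the moving set. The boundary can push individual $a$ with speed at most $M(a)$, and the effort may not exceed a budget $b(a)$.
\end{itemize}
For a given pair $(T,y)$, the problem of individual $a$ is
\begin{align}
(P_L^a(T,y))\quad\text{Minimize }\ &J_a:=\int_0^T\big(\ell(u)+u_0^2\big)\,dt\nonumber\\
\text{subject to }\ &\dot x=f(a,x,u)-M(a)u_0\nabla h(x-y),\quad u\in U,\quad u_0\in[0,1]\quad\text{a.e.},\label{dyn}\\
&h(x-y)\le0\ \text{ on }[0,T],\qquad u_0\,h(x-y)=0\ \text{ a.e.}\label{con}
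\end{align}
Thus $f(a,x,u)-\dot x$ lies in the normal cone to $Q_1+y$ at $x$, truncated at radius $M(a)$. The initial positions are either all \emph{free} in $Q_1+y_0$, or all \emph{prescribed}, $x(0)=x_0(a)$. The second case includes a crowd that fills the whole set, with $A=Q_1+y_0$ and $x_0(a)=a$. The upper level problem is
\begin{align*}
(P_H)\quad\text{Minimize }\ &T\\
\text{subject to }\ &\dot y=v\in V\ \text{ a.e.},\quad y(0)=y_0,\quad y(T)\in E,\quad h_H(y)\le0\ \text{ on }[0,T],\\
&\text{for every }a\in A,\ (P_L^a(T,y))\text{ has a solution with }J_a\le b(a).
\end{align*}
In \cite{PK}, $A$ is a point, $b=+\infty$, $\ell(u)=|u|^2$, the initial position is free, and $Q_1$ and $S$ are balls. The part of their target that lies in $S$ is contained in $\partial S$, and it is our set $E$.

Under the regularity and convexity assumptions H1--H3 below, Theorem~\ref{thm} goes beyond the theorem of \cite{PK} in three respects.
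\begin{itemize}
\item The population is any compact family, budgets are allowed, and the $C^2$ sets $Q_1$ and $S$ need not be convex. The optimal responses need not depend on $a$ continuously, or even measurably.
\item The controllability, truncation level and nonisolation assumptions H4--H6 of \cite{PK} are removed. Neither partial calmness (cf.\ \cite{Ye}) nor any regularity of the lower level value function is used.
\item Nontriviality is asserted for the multipliers of time and effort and for the costates that appear in the maximum conditions. The conditions of \cite{PK}, as stated, hold at every admissible process (Remark~\ref{rem:deg}).
\end{itemize}
The monotone lower level multiplier of \cite{PK} has to be replaced by a measure. It is bounded from below, it can be singular only where the truncation level is reached, and suitable truncations of its density are monotone. Examples~\ref{ex:1} and~\ref{ex:2} show that a change of this kind is unavoidable.

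Several ideas in the proof come from earlier work. Passing from finite subfamilies to a measure on the parameters is Vinter's method in \cite{Vmm}. Placing singular multipliers on the closure of the graph of the control is due to Dubovitskii and Milyutin, see \cite{DO}. Sign restrictions on the normal part of the adjoint arc of a sweeping process appear in \cite{BK,AC}.

Section~\ref{sec:main} contains the assumptions, the theorem and the examples. Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:concl} concludes. Auxiliary results are proved in the Appendix.

\medskip
\noindent{\bf Notation.} $\mathbb B$ is the closed unit ball, $N_E$ is the limiting normal cone, and $\partial^C$ is Clarke's generalized gradient or Jacobian (see \cite{Cl,V}). We write $c_+=\max\{c,0\}$ and $c_-=\max\{-c,0\}$. For a measure $\mu$, $|\mu|$ is its variation and $\|\mu\|$ its total variation norm. For a function, $\|\cdot\|_1$ is the $L_1$ norm.

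\section{Main Theorem}\label{sec:main}

We first list the assumptions, then describe the multipliers of one individual, and finally state the conditions that couple the two levels.

\begin{itemize}
\item[H1] $A$ and $U$ are compact metric spaces. The map $f:A\times\R^n\times U\to\R^n$ is continuous, bounded, and Lipschitz in $x$ with constant $K_f$. The maps $\ell:U\to[0,\infty)$, $M:A\to(0,\infty)$ and, when present, $x_0:A\to Q_1+y_0$ are continuous. Either $b:A\to[0,\infty)$ is continuous or $b\equiv+\infty$.
\item[H2] $V\subset\R^n$ is compact and convex, and each set $\{(f(a,x,u),l):u\in U,\ l\ge\ell(u)\}$ is convex.
\item[H3] $h,h_H\in C^2(\R^n)$, the sets $Q_1$ and $S$ are compact, $|\nabla h|=1$ where $h=0$, and $\nabla h_H\ne0$ where $h_H=0$. The set $E\subset\partial S$ is closed, and $y_0\in S\setminus E$.
\end{itemize}
Without changing the problem, we take $h=h_H=1$ outside a large ball. The next assumption is used only for the last assertion of the theorem and for its corollary.
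\begin{itemize}
\item[(C)] There is $\delta>0$ such that $\delta\mathbb B\subset V\cap f(a,x,U)$ for all $(a,x)$.
\end{itemize}

\begin{proposition}\label{prop:flat}
Let H1--H3 hold.
\begin{itemize}
\item[(a)] For $(T,y)$ satisfying the first line of constraints of $(P_H)$, the problem $(P_L^a(T,y))$ has a solution whenever it is feasible.
\item[(b)] Suppose that, for every finite $B\subset A$, problem $(P_H)$ with $B$ in place of $A$ has an admissible pair with $T\le T'$. Then $(P_H)$ has a solution with $T\le T'$.
\end{itemize}
\end{proposition}

By (a), the last constraint of $(P_H)$ only requires each individual to have a feasible process within budget. We call such a process a \emph{response}. This observation takes the place of partial calmness.

Fix a solution $(T^*,y^*,v^*)$ of $(P_H)$ and, for each $a$, a response $(x_a^*,u_a^*,u_{0,a}^*)$, for instance an optimal one. Choose everywhere defined representatives of the controls. Since the responses may depend on $a$ irregularly, we need their limit points.
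\begin{itemize}
\item Let $m_a^*$ be the image of Lebesgue measure under $t\mapsto(t,v^*(t),u_a^*(t),u_{0,a}^*(t))$. Let $\Gamma$ be the closure of $\{(a,x_a^*,m_a^*):a\in A\}$, for uniform convergence of arcs and weak$^*$ convergence of measures.
\item Let $G$ be the closure of $\{(t,a,x_a^*(t),v^*(t),u_a^*(t)):t\in[0,T^*],\ a\in A\}$.
\item Let $\bar\partial_xf$ be the set-valued map whose graph is the closure of the graph of $(a,x,u)\mapsto\partial^C_xf(a,x,u)$. It equals $\{\nabla_xf\}$ if $\nabla_xf$ exists and is continuous.
\end{itemize}
The lower level multipliers are measures on the compact set
\[
W=\{(t,v,u,u_0,D)\in[0,T^*]\times V\times U\times[0,1]\times\R^{n\times n}:|D|\le K_f\}.
\]
Let $W_t$ be the part of $W$ with time coordinate in $[t,T^*]$. An instant $t$ is an \emph{atom} of a measure on $W$ if the measure does not vanish on the slice with time coordinate $t$.

Given a label $a$ and an arc $x$, put $z=x-y^*$, and evaluate $h$, $\nabla h$ and $\nabla^2h$ at $z(t)$. The velocity and the running effort are the following functions on $W$:
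\[
F=f(a,x(t),u)-M(a)u_0\nabla h,\qquad L=\ell(u)+u_0^2 .
\]
The closed sets of \emph{contact times} and of \emph{critical times} are $\Ct=\{t:h(z(t))=0\}$ and
\[
\Sigma=\{t\in\Ct:\ \langle\nabla h,f(a,x(t),u)-v\rangle\ge M(a)\text{ for some }(v,u)\text{ with }(t,a,x(t),v,u)\in G\}.
\]
At a critical time, the outward speed relative to the boundary reaches the truncation level.

\begin{definition}[Extremal]\label{def}
Consider a tuple $e=(a,x,m,r,q,\nu)$, where $m\ge0$ and $\nu$ are finite measures on $W$, $r\ge0$ is a number, and $q:[0,T^*]\to\R^n$ has bounded variation. Its costate and the inward component of the costate are the measures
\begin{equation}\label{p}
p=q\,m-\nabla h\,\nu,\qquad s=-\langle p,\nabla h\rangle .
\end{equation}
Let $\nu=\nu^0m+\nu^s$ be the Lebesgue decomposition. We call $e$ an \emph{extremal} if the following conditions hold.
\begin{itemize}
\item[E1] Support. If $m'$ is the $(t,v,u,u_0)$-marginal of $m$, then $(a,x,m')\in\Gamma$. Both $m$ and $\nu$ are carried by the points with $(t,a,x(t),v,u)\in G$ and $D\in\bar\partial_xf(a,x(t),u)$.
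\item[E2] Structure of $\nu$. The density $\nu^0$ is bounded from below, $\nu^s\ge0$, and $\nu^s$ is carried by the critical times. On each component of $[0,T^*]\setminus\Ct$, $\nu^0$ is a constant, which is zero if the component contains $T^*$.
\item[E3] Adjoint equation and boundary conditions. For all $t$,
\begin{equation}\label{adj}
q(t)=\int_{W_t}\big(D^\top-M(a)u_0\nabla^2h\big)\,dp-\int_{W_t}\nabla^2h\,(F-v)\,d\nu .
\end{equation}
If the initial positions are free, then $q(0)=c\nabla h(z(0))$ for some $c\in\R$. When $0\notin\Ct$, this $c$ is the value of $\nu^0$ near $t=0$.
\item[E4] Maximum conditions. For all $u'\in U$ and $u_0'\in[0,1]$, as measures on $W$,
\begin{gather*}
\langle f(a,x(t),u')-f(a,x(t),u),p\rangle\le r\,(\ell(u')-\ell(u))\,m,\\
u_0\big[M(a)(u_0'-u_0)\,s-r\,((u_0')^2-u_0^2)\,m\big]\le0 .
\end{gather*}
\item[E5] Complementarity. We have $r=0$ unless $\int L\,dm=b(a)$. For every $\phi\in C^1([0,T^*])$ with $\phi(0)=0$,
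\[
\int_W\big(\dot\phi\,h+\phi\,\langle\nabla h,F-v\rangle\big)\,d\nu=0 .
\]
\item[E6] Truncated monotonicity. Let $I\subset[0,T^*]$ be a compact interval containing no atom of $\nu$, and let $c\in\R$.
\begin{itemize}
\item[(i)] If $c<\langle q,\nabla h\rangle$ on $I\cap\Ct$, then $\min\{\nu^0,c\}$ is nonincreasing on $I$.
\item[(ii)] If $I\cap\Sigma=\emptyset$ and $c>\langle q,\nabla h\rangle+2r/M(a)$ on $I\cap\Ct$, then $\max\{\nu^0,c\}$ is nondecreasing on $I$.
\end{itemize}
Here monotone means equal $m$-a.e.\ to a monotone function of $t$ alone, with the convention $\nu^0(T^*)=0$.
\end{itemize}
\end{definition}

Tuples carry the product topology, with uniform convergence for $x$, $L_1$ convergence for $q$, and weak$^*$ convergence for $m$ and $\nu$. We write $\overline\mu$ for the $(t,v)$-marginal of a measure $\mu$ on $W$, and $m_H$ for the image of Lebesgue measure under $t\mapsto(t,v^*(t))$.

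\begin{theorem}\label{thm}
Let H1--H3 hold, let $(T^*,y^*,v^*)$ solve $(P_H)$, and fix any family of responses. Then there exist a number $\lambda\ge0$, a function $q_H$ of bounded variation, a finite signed measure $\nu_H$ on the closure of the graph of $v^*$, and a finite Borel measure $\pi\ge0$ on a compact set of extremals, such that, with
\[
p_H:=q_H\,m_H-\nabla h_H(y^*)\,\nu_H-\int\overline p\;d\pi ,
\]
the following conditions hold.
\begin{itemize}
\item[1.] Nontriviality. $\displaystyle\lambda+\|p_H\|+\int(r+\|p\|)\,d\pi>0$.
\item[2.] Adjoint equation and boundary condition. For some $\zeta\in-N_E(y^*(T^*))$,
\[
q_H(t)=\zeta+\int\Big(\int_{W_t}D^\top dp\Big)d\pi-\int_{[t,T^*]\times V}\nabla^2h_H(y^*)\,v\,d\nu_H .
\]
\item[3.] Upper level state constraint. For $0<t<T^*$, $\nu_H=\nu_H^0(t)\,m_H$, where $\nu_H^0$ is nonincreasing, and constant on the intervals on which $h_H(y^*)<0$. The part of $\nu_H$ at $t=T^*$ is nonpositive. The part at $t=0$ is nonnegative, and it vanishes if $h_H(y_0)<0$.
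\item[4.] Conservation law. $\displaystyle\langle v,p_H\rangle+\int\overline{\langle F,p\rangle-rL\,m}\;d\pi=\lambda\,m_H$.
\item[5.] Maximum condition on the upper level control. $\langle v'-v,p_H\rangle\le0$ for every $v'\in V$.
\end{itemize}
If (C) also holds, then the multipliers can be chosen so that, in addition,
\begin{equation}\label{normal}
\delta\Big(|p_H|+\int\overline{|p|}\;d\pi\Big)\le\Big(\lambda+\|\ell\|_\infty\int r\,d\pi\Big)m_H .
\end{equation}
In that case $\lambda+\int r\,d\pi>0$, and $\lambda>0$ when $b\equiv+\infty$.
\end{theorem}

Part (b) of the next result shows that only the extremals that reach the truncation level or exhaust the budget affect the coordinator.

\begin{proposition}\label{prop:vanish}
An extremal has $q=0$ and $\nu=0$ if either (a) $p=0$, or (b) $r=0$ and $\Sigma=\emptyset$.
\end{proposition}

For a finite, fully controllable population with smooth drift, all the measures reduce to functions of time.

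\begin{corollary}\label{cor}
Let H1--H3 and (C) hold, let $A$ be finite, and let $\nabla_xf$ exist and be continuous. Then there are numbers $\lambda,r_a\ge0$, not all zero, Lipschitz arcs $q_H,q_a$, a bounded nonincreasing function $\nu_H$, and functions $\nu_a\in L_\infty$, with the following properties. Put $p_a=q_a-\nu_a\nabla h$ and $p_H=q_H-\nu_H\nabla h_H-\sum_ap_a$. Along the given solution and responses, almost everywhere,
\begin{gather*}
-\dot q_a=\big(\nabla_xf^\top-M(a)u_{0,a}^*\nabla^2h\big)p_a-\nu_a\nabla^2h\,(\dot x_a^*-v^*),\qquad q_a(T^*)=0,\\
-\dot q_H=\sum_a\nabla_xf^\top p_a-\nu_H\nabla^2h_H\,v^*,\qquad -q_H(T^*)\in N_E(y^*(T^*)),\\
\langle p_H,v^*\rangle+\sum_a\big[\langle p_a,\dot x_a^*\rangle-r_a(\ell(u_a^*)+(u_{0,a}^*)^2)\big]=\lambda .
\end{gather*}
Moreover, $v^*$ maximizes $\langle p_H,\cdot\rangle$ on $V$, and $u_a^*$ maximizes $\langle p_a,f(a,x_a^*,\cdot)\rangle-r_a\ell$ on $U$. Where it is positive, $u_{0,a}^*$ maximizes $u_0\mapsto-M(a)\langle p_a,\nabla h\rangle u_0-r_au_0^2$ on $[0,1]$. Condition 3, conditions E2, E5, E6, and the initial condition in E3 also hold.
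\end{corollary}

\begin{remark}\label{rem:deg}
Gamkrelidze's form is invariant under adding a constant to $\nu_H$ and the corresponding multiple of $\nabla h_H(y^*)$ to $q_H$ (cf.\ \cite{AKP}). The nontriviality condition of \cite{PK} does not factor out this shift. The choice $\nu_H\equiv1$, $q_H=\nabla h_H(y^*)$, with all other multipliers zero, satisfies the conditions there along any admissible process. It gives $p_H=0$ and $p=0$, so condition 1 excludes it.
\end{remark}

\begin{remark}\label{rem:hyp}
Assumption H2 holds if $V$ is compact and convex, $U$ and $\ell$ are convex, and $f$ is affine in $u$. In \cite{PK}, $f$ is only Borel in $u$, and $f(x,U)$ is closed and convex, but the property in Proposition~\ref{prop:flat}(a) is invoked. Whenever that property holds, their setting is covered as well. Indeed, with $b=+\infty$, the effort then has no influence on the admissible pairs $(T,y)$. We may therefore take $\ell=0$, and replace $U$ by the closure of $\{f(\cdot,u):u\in U\}$ for locally uniform convergence. This closure is compact, the velocity sets are unchanged, and H1--H3 hold.
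\end{remark}

\begin{remark}\label{rem:not}
Some features of the statement in \cite{PK} have no counterpart here. We do not assert maximality of $u_0$ at contact times where $u_0=0$, a sign in the initial condition, or a formula for the subdifferential of the value function. For nonsmooth $f$, the set $\bar\partial_xf$ may be larger than $\partial_x^Cf$. Without (C), we do not exclude $\lambda=0$.
\end{remark}

In the two examples, $n=1$, $Q_1=U=[-1,1]$, $h(z)=|z|-1$ near $\pm1$, $M=1$, $\ell(u)=u^2$ and $b\equiv+\infty$. Both satisfy H1--H3 and (C), and both are verified in the Appendix.

\begin{example}[Unbounded variation]\label{ex:1}
Take one individual with free initial position, $V=[-2,2]$, $S=[-7,7]$, $y_0=0$ and $E=\{7\}$. Let $f=u+g(x)$, where $g$ is smooth, supported in $[4,5]$, bounded by $1/2$ in absolute value, and changes sign infinitely often. This is an instance of the problem in \cite{PK}. It has a solution for which every multiplier in Corollary~\ref{cor} has $\nu_a$ of unbounded variation.
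\end{example}

\begin{example}[Impulsive costates]\label{ex:2}
Take $A=[0,1]$, $x_0(a)=0$, $V=[-4,4]$, $S=[-2,2]$, $y_0=1$ and $E=\{2\}$. Let $f=u+g(x-a)$, with $g(\xi)=\xi^2/(2+2\xi^2)$. Then $T^*=1/2$, while every finite subpopulation can exit strictly earlier. For the optimal responses, the costate of every extremal with label $a$ is concentrated at the instant $a/2$. If $\lambda>0$, no countable set of labels carries $\pi$.
\end{example}

\section{Proof of the Main Theorem}\label{sec:proof}

The argument has five steps.
\begin{itemize}
\item[Step 1.] We choose a finite subpopulation and a penalty weight for which $T^*$ is almost the minimum time.
\item[Step 2.] We form a standard control problem in which a single scalar $\theta$ measures the variations of $v$, of all the $u_a$, and of the time scale. Penalizing $\theta$ keeps all of them small at once.
\item[Step 3.] We apply the nonsmooth Maximum Principle. The transversality condition for $\theta$ bounds the sum of all the errors.
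\item[Step 4.] We normalize each individual separately, and show that limits of the normalized multipliers are extremals. A one-sided bound on $\nu$ replaces controllability.
\item[Step 5.] We pass to the limit in the distribution of these multipliers, and prove nontriviality.
\end{itemize}
Throughout, $\eps\in(0,1/4)$ is so small that $\eps^2<T^*$ and $|\nabla h|\ge1/2$ on $\{|h|<\eps\}$. The letter $C$ denotes constants that depend only on the data and on $T^*$. In particular, they do not depend on $\eps$, on the subpopulation, or on the penalty weight.

\subsection{Reduction to a Finite Subpopulation}

Let $\chi(\sigma)$ equal $0$ for $\sigma\le0$, $3(\sigma/\eps)^2-2(\sigma/\eps)^3$ for $0\le\sigma\le\eps$, and $1$ for $\sigma\ge\eps$. This function is $C^1$ and nondecreasing, and $\sigma\chi'(\sigma)\le2\chi(\sigma)$.

Let $B\subset A$ be finite and nonempty. A \emph{$B$-process} consists of a pair $(T,y)$ with $\dot y\in V$, $y(0)=y_0$ and $y(T)\in E$, and of a solution $(x_a,u_a,u_{0,a})$ of \eqref{dyn} for each $a\in B$. We require $x_a(0)=x_0(a)$ in the prescribed case, and $x_a(0)\in Q_1+y_0+\mathbb B$ in the free case. With $z_a=x_a-y$, its \emph{violation} is
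\[
\Pi=\int_0^T\Big(\chi(h_H(y))+\sum_{a\in B}\big[\chi(h(z_a))+u_{0,a}\chi(-h(z_a))\big]\Big)dt+\sum_{a\in B}(J_a-b(a))_+^2 .
\]
Since $y_0\notin E$, we have $T>0$. Hence $\Pi=0$ exactly when all the constraints hold for the population $B$.

\begin{proposition}\label{prop:comp}
A sequence of $B$-processes with bounded final times and violations tending to zero has a subsequence whose final times and states converge, the latter uniformly, to those of a $B$-process with $\Pi=0$. The efforts of the limit do not exceed the lower limits of the efforts along this subsequence.
\end{proposition}

By Proposition~\ref{prop:flat}(b), some finite $B$ has no admissible pair with $T\le T^*-\eps^2$. If $A$ is finite, we take $B=A$. By Proposition~\ref{prop:comp}, the violations of the $B$-processes with $T\le T^*-\eps^2$ are bounded away from zero. Hence there is $k>0$ such that
\begin{equation}\label{gap}
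T+\tfrac k2\,\Pi\ge T^*-\eps^2\quad\text{for every $B$-process.}
\end{equation}
From now on, sums and maxima over $a$ are taken over $B$.

\subsection{The Penalized Problem}

We work on $[0,T^*]$, with a constant $\theta\in[\eps,1/2]$ and controls $\omega\in[-1,1]$, $w\in V$, $u_a\in U$ and $\alpha_a\in[0,1]$. Put
\begin{gather*}
\tau=1+\theta\omega,\qquad\tilde v=(1-\theta)v^*+\theta w,\qquad\tilde\ell_a=(1-\theta)\ell(u_a^*)+\theta\ell(u_a),\\
\tilde f_a=(1-\theta)f(a,x_a,u_a^*)+\theta f(a,x_a,u_a),\\
\Pi_H=\chi(h_H(y)),\qquad\Pi_a=\chi(h(z_a))+\alpha_a\chi(-h(z_a)),\\
\widetilde\Pi=\int_0^{T^*}\tau\Big(\Pi_H+\sum_a\Pi_a\Big)dt+\sum_a\big(\tilde J_a(T^*)-b(a)\big)_+^2 .
\end{gather*}
Let $\iota=1$ if the initial positions are free, and $\iota=0$ otherwise. Consider
\begin{align*}
(P^\eps)\quad\text{Minimize }\ &\int_0^{T^*}\tau\,dt+k\widetilde\Pi+\theta^2+\eps\max_ad_a(T^*)\\
\text{subject to }\ &\dot\theta=0,\qquad\dot y=\tau\tilde v,\qquad\dot x_a=\tau\big(\tilde f_a-M(a)\alpha_a\nabla h(z_a)\big),\\
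&\dot{\tilde J}_a=\tau(\tilde\ell_a+\alpha_a^2),\qquad\dot d_a=\tau(\alpha_a-u_{0,a}^*)^2,\qquad\tilde J_a(0)=d_a(0)=0,\\
&y(0)=y_0,\quad y(T^*)\in E,\quad\eps\le\theta\le\tfrac12,\quad|x_a(0)-x_a^*(0)|\le\iota\theta .
\end{align*}
The reference process, with $\theta=\eps$ and $\omega=0$, is feasible and has cost $T^*+\eps^2$.

Problem $(P^\eps)$ has a solution by Filippov's existence theorem. Indeed, the cost is nondecreasing in $\tilde J_a(T^*)$ and $d_a(T^*)$, so their velocities and the running cost may be relaxed upwards. By H2, the extended velocity set then has the form $[1-\theta,1+\theta]\cdot K$ with $K$ closed and convex, and so it is closed and convex.

Fix a solution. By H2 and measurable selection, $\tilde f_a$ is produced by an ordinary control whose value of $\ell$ is at most $\tilde\ell_a$. The time change $t\mapsto\int_0^t\tau$ therefore gives a $B$-process with final time $\int_0^{T^*}\tau$ and violation at most $\widetilde\Pi$. From \eqref{gap},
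\begin{equation}\label{small}
\tfrac k2\widetilde\Pi+\theta^2+\eps\max_ad_a(T^*)\le2\eps^2 .
\end{equation}
In particular, $\theta\le2\eps<1/2$. Gronwall's lemma now gives, for every $a\in B$,
\begin{equation}\label{close}
\|y-y^*\|_\infty\le C\eps,\qquad\|\alpha_a-u_{0,a}^*\|_1+\|x_a-x_a^*\|_\infty\le C\sqrt\eps .
\end{equation}

\subsection{Necessary Conditions of Optimality for $(P^\eps)$}

We use the nonsmooth Maximum Principle \cite[Theorem 6.2.1]{V} in the following form. Let $\Phi(t,X,\mathbf u)$ be measurable in $t$, continuous in the control $\mathbf u$, and uniformly bounded and Lipschitz in $X$ on bounded sets. Let $(X,\mathbf u)$ minimize a locally Lipschitz cost $g(X(0),X(T^*))$ subject to $\dot X=\Phi$, with controls in a compact set and endpoints in a closed set $\mathcal K$. Then there are $\lambda\ge0$ and an absolutely continuous $P$, not both zero, such that
\[
-\dot P\in\partial_X^C\langle P,\Phi\rangle,\qquad(P(0),-P(T^*))\in\lambda\partial^Cg+N_{\mathcal K},
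\]
and $\mathbf u(t)$ maximizes $\langle P,\Phi\rangle$ almost everywhere. A compact metric control set is allowed, since it is a continuous image of a compact subset of $\R$.

Denote the costates of $\theta,y,x_a,\tilde J_a,d_a$ by $p_\theta,p_y,p_a,-r_a,-\gamma_a$. The last two are constant, and
\begin{gather*}
r_a=2\lambda k\,(\tilde J_a(T^*)-b(a))_+,\qquad\gamma_a\ge0,\qquad\sum_a\gamma_a=\lambda\eps,\\
p_\theta(T^*)=0,\qquad p_a(T^*)=0,\qquad-p_y(T^*)\in N_E(y(T^*)).
\end{gather*}
With $s_a=-\langle p_a,\nabla h(z_a)\rangle$, the Hamilton--Pontryagin function is $\tau\Ham$, where
\begin{align*}
\Ham={}&\langle p_y,\tilde v\rangle-\lambda(1+k\Pi_H)\\
&+\sum_a\Big[\langle p_a,\tilde f_a\rangle+M(a)\alpha_as_a-r_a(\tilde\ell_a+\alpha_a^2)-\gamma_a(\alpha_a-u_{0,a}^*)^2-\lambda k\Pi_a\Big].
\end{align*}

\noindent\emph{Maximum conditions.} Since $\tau$ and $\theta$ are positive, each control maximizes its own term. Thus $\omega\Ham=|\Ham|$, $w$ maximizes $\langle p_y,\cdot\rangle$, $u_a$ maximizes $\langle p_a,f(a,x_a,\cdot)\rangle-r_a\ell$, and $\alpha_a$ maximizes on $[0,1]$ the function
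\begin{equation}\label{alpha}
\alpha\mapsto M(a)s_a\alpha-r_a\alpha^2-\gamma_a(\alpha-u_{0,a}^*)^2-\lambda k\chi(-h(z_a))\,\alpha .
\end{equation}
The amounts by which the reference controls fail to be maximal are
\[
\Delta_H=\langle p_y,w-v^*\rangle\ge0,\qquad\Delta_a=\langle p_a,f(a,x_a,u_a)-f(a,x_a,u_a^*)\rangle-r_a(\ell(u_a)-\ell(u_a^*))\ge0 .
\]
With $\Delta=\Delta_H+\sum_a\Delta_a$, the adjoint equation for $\theta$ reads $-\dot p_\theta=|\Ham|+\tau\Delta$. The initial constraint on $(\theta,(x_a(0))_a)$ is convex. Since $\theta<1/2$, every vector $(1,(\iota\xi_a)_a)$ with $|\xi_a|\le1$ is tangent to it. Testing the transversality condition with these vectors gives
\begin{equation}\label{key}
\int_0^{T^*}\big(|\Ham|+\tau\Delta\big)dt+\iota\sum_a|p_a(0)|\le2\lambda\theta\le4\lambda\eps .
\end{equation}

\noindent\emph{Gamkrelidze's variables.} Define $\nu_a$ and $\nu_H$ by
\begin{equation}\label{nu}
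\begin{aligned}
\dot\nu_a&=\lambda k\tau\big[\alpha_a\chi'(-h(z_a))-\chi'(h(z_a))\big],&\nu_a(T^*)&=0,\\
\dot\nu_H&=-\lambda k\tau\chi'(h_H(y)),&\nu_H(T^*/2)&=0,
\end{aligned}
\end{equation}
and put $q_a=p_a+\nu_a\nabla h(z_a)$ and $q_H=p_y+\sum_ap_a+\nu_H\nabla h_H(y)$. By the sum and product rules, there are measurable $D_a\in\partial_x^Cf(a,x_a,u_a^*)$ and $D_a'\in\partial_x^Cf(a,x_a,u_a)$ such that, with $\tilde D_a=(1-\theta)D_a+\theta D_a'$,
\[
-\dot p_a=\tau\big(\tilde D_a^\top-M(a)\alpha_a\nabla^2h(z_a)\big)p_a+\dot\nu_a\nabla h(z_a).
\]
The terms that come from $z_a$ enter the equation for $p_y$ with the opposite sign. Hence
\begin{align}
-\dot q_a&=\tau\big(\tilde D_a^\top-M(a)\alpha_a\nabla^2h(z_a)\big)p_a-\nu_a\nabla^2h(z_a)\dot z_a,&q_a(T^*)&=0,\label{qa}\\
-\dot q_H&=\tau\sum_a\tilde D_a^\top p_a-\nu_H\nabla^2h_H(y)\dot y,&-q_H(T^*)&\in N_E(y(T^*)).\label{qH}
\end{align}
The last inclusion uses $N_E+\R\nabla h_H=N_E$, which holds because $h_H$ vanishes on $E$.

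If $\lambda=0$ and $q_H(T^*)=0$, then all the costates vanish at $T^*$, and hence everywhere. We may therefore normalize the multipliers by
\begin{equation}\label{norm}
\lambda+|q_H(T^*)|+\|\nu_H\|_1+\sum_a\big(r_a+\|\nu_a\|_1\big)=1 .
\end{equation}

\subsection{The Multipliers of One Individual}

We have $s_a=\nu_a|\nabla h(z_a)|^2-\langle q_a,\nabla h(z_a)\rangle$. From \eqref{alpha} and \eqref{nu}, the following rules hold almost everywhere.
\begin{itemize}
\item[R1] $\dot\nu_a=0$ unless $|h(z_a)|<\eps$. Moreover, $\dot\nu_a\ge0$ where $h(z_a)\le0$, and $\dot\nu_a\le0$ where $h(z_a)\ge0$.
\item[R2] If $\dot\nu_a>0$, then $\alpha_a>0$, and therefore $M(a)s_a\ge-2\gamma_a$.
\item[R3] If $h(z_a)\ge0$ and $M(a)s_a>2r_a+2\gamma_a$, then $\alpha_a=1$.
\end{itemize}

\begin{proposition}\label{prop:est}
There are constants $C$ and $\Lambda$, depending only on the data and on $T^*$, such that
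\begin{gather}
\|q_a\|_\infty+\|\dot q_a\|_1+\|p_a\|_1\le C\|\nu_a\|_1,\qquad\nu_a\ge-C(\|\nu_a\|_1+\gamma_a),\label{est1}\\
\|\nu_a\|_1\le2\int_0^{T^*}\exp(\Lambda t)\,\nu_a\,dt+C\gamma_a .\label{est2}
\end{gather}
\end{proposition}

Inequality \eqref{est2} bounds the norm of $\nu_a$ by a linear functional. It prevents the multipliers from vanishing by cancellation in a weak$^*$ limit.

We now define the error and the weight of individual $a$:
\[
\eta_a=\gamma_a+\iota|p_a(0)|+\int_0^{T^*}(\Delta_a+\lambda k\Pi_a)\,dt,\qquad\pi_a=r_a+\|\nu_a\|_1+\eta_a/\eps .
\]
By \eqref{small} and \eqref{key}, $\sum_a\eta_a\le C\lambda\eps$. Consequently,
\begin{equation}\label{weights}
\sum_a\pi_a\le C,\qquad\eta_a\le\eps\,\pi_a\quad\text{for every }a\in B .
\end{equation}
Individuals with $\pi_a=0$ have zero multipliers and are discarded. For the others, let $m_a$ and $\hat\nu_a$ be the images of $dt$ and $\nu_a\,dt$ under $t\mapsto(t,v^*(t),u_a^*(t),\alpha_a(t),D_a(t))$, and put
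\[
e_a^\eps=\big(a,\ x_a,\ m_a,\ r_a/\pi_a,\ q_a/\pi_a,\ \hat\nu_a/\pi_a\big),\qquad\pi^\eps=\sum_a\pi_a\,\delta_{e_a^\eps},
\]
where $\delta_e$ is the Dirac mass at $e$.

These tuples lie in a fixed compact metrizable space $\X$. It consists of the tuples for which $x$ is bounded by $C$ and $C$-Lipschitz, the time marginal of $m$ is Lebesgue measure, $r\le1$, $\|\nu\|\le1$, and the supremum and the variation of $q$ are at most $C$.

The map $e\mapsto p$ defined by \eqref{p} is weak$^*$ continuous on $\X$. For the term $q\,m$, this follows by approximating $q$ in $L_1$ by continuous functions, because all the measures $m$ have the same time marginal. By \eqref{close}, the costate of $e_a^\eps$ differs in norm by at most $C\eps$ from the image of $p_a\,dt/\pi_a$.

\begin{proposition}\label{prop:closed}
If $\eps_j\to0$ and $e_{a_j}^{\eps_j}\to e$ in $\X$, then $e$ is an extremal.
\end{proposition}

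\subsection{Passage to the Limit}

We attach the superscript $\eps$ to the multipliers of $(P^\eps)$. By \eqref{qH}, \eqref{norm} and \eqref{est1}, the arcs $q_H^\eps$ are uniformly bounded and have uniformly bounded variation. Along some sequence $\eps\to0$, we therefore have $\lambda^\eps\to\lambda$, $q_H^\eps(T^*)\to\zeta$, $q_H^\eps\to q_H$ in $L_1$, and $\pi^\eps\to\pi$ weakly$^*$ on $\X$. We may also assume that the images of $\nu_H^\eps dt$ under $t\mapsto(t,v^*(t))$ converge weakly$^*$ to a measure $\nu_H$. Each point of the support of $\pi$ is a limit of tuples $e_a^\eps$. By Proposition~\ref{prop:closed}, this support is a compact set of extremals.

\medskip\noindent\emph{Conditions 2--5.} Let $\phi$ be a continuous function of $a$, $x$ and the point of $W$. Then $\int\phi\,dp$, $\int\phi\,d\nu$ and $r\int\phi\,dm$ are continuous on $\X$, so their integrals against $\pi^\eps$ converge to their integrals against $\pi$. In particular, the images of $p_y^\eps dt$ converge weakly$^*$ to $p_H$.

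In \eqref{qH}, replace $\tau,\tilde D_a,\dot y$ by $1,D_a,v^*$. This changes the right-hand side by at most $C\eps$ in $L_1$. In the limit, we obtain the equation in condition 2 for almost every $t$, and we use it to define $q_H$ everywhere. The inclusion for $\zeta$ holds because $N_E$ has closed graph.

The functions $\nu_H^\eps$ are nonincreasing, vanish at $T^*/2$, and are bounded in $L_1$. They are thus locally uniformly bounded on $(0,T^*)$. For small $\eps$, they are constant on any given compact interval on which $h_H(y^*)<0$. Helly's theorem gives condition 3, with $\nu_H^0\ge0$ before $T^*/2$ and $\nu_H^0\le0$ after it.

By \eqref{small}, \eqref{key} and \eqref{norm}, the function
\[
\langle p_y^\eps,v^*\rangle+\sum_a\Big[\big\langle p_a^\eps,f(a,x_a,u_a^*)-M(a)\alpha_a\nabla h(z_a)\big\rangle-r_a^\eps(\ell(u_a^*)+\alpha_a^2)\Big]-\lambda^\eps
\]
has $L_1$ norm at most $C\eps$. Integrating it against continuous functions of $(t,v^*(t))$ gives condition 4. Condition 5 follows in the same way from $\langle v'-v^*,p_y^\eps\rangle\le\Delta_H$ and \eqref{key}.

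\medskip\noindent\emph{Nontriviality.} Suppose that $\lambda=0$, $p_H=0$, and that $r=0$ and $p=0$ for $\pi$-almost every extremal. By Proposition~\ref{prop:vanish}(a), $\nu=0$ for $\pi$-almost every extremal. Summing \eqref{est2} over $a$ gives
\[
\sum_a\big(r_a^\eps+\|\nu_a^\eps\|_1\big)\le\int\Big(r+2\int_W\exp(\Lambda t)\,d\nu\Big)d\pi^\eps+C\eps\longrightarrow0 .
\]
Next, $q_Hm_H=\nabla h_H(y^*)\nu_H$. Since $\nabla h_H\ne0$ on $\partial S$, the parts of $\nu_H$ at $t=0$ and $t=T^*$ vanish. Condition 2 becomes $\dot q_H=\nu_H^0\nabla^2h_H(y^*)v^*$. Differentiating $q_H=\nu_H^0\nabla h_H(y^*)$ then gives $\nabla h_H(y^*)\,d\nu_H^0=0$ on $(0,T^*)$. The measure $d\nu_H^0$ is carried by the times at which $y^*\in\partial S$, so $\nu_H^0$ is constant. Its signs on the two halves of the interval force $\nu_H^0=0$. Hence $\nu_H=0$, $q_H=0$ and $\zeta=0$. Finally, Chebyshev's inequality for monotone functions, applied on each half of $[0,T^*]$, gives
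\[
\|\nu_H^\eps\|_1\le\frac4{T^*}\int_0^{T^*}\Big(\frac{T^*}2-t\Big)\nu_H^\eps\,dt\longrightarrow0 .
\]
All the terms of \eqref{norm} thus tend to zero, which is a contradiction. This proves condition 1.

\medskip\noindent\emph{The controllable case.} Assume (C). The function $\Ham+(1-\theta)\Delta$ is obtained from $\Ham$ by replacing $\tilde v,\tilde f_a,\tilde\ell_a$ with $w,f(a,x_a,u_a),\ell(u_a)$. Compare the maximizing controls with $\alpha=0$ and with velocities of length $\delta$ parallel to the costates. Using \eqref{small} and \eqref{key}, we get
\begin{equation}\label{point}
\delta\Big(|p_y^\eps|+\sum_a|p_a^\eps|\Big)\le\lambda^\eps+\|\ell\|_\infty\sum_ar_a^\eps+\rho^\eps(t),\qquad\|\rho^\eps\|_1\le C\eps .
\end{equation}
For continuous $\phi\ge0$, the functional $\mu\mapsto\int\phi\,d|\mu|$ is weak$^*$ lower semicontinuous. Integrating \eqref{point} against $\phi(t,v^*(t))$ and passing to the limit therefore gives \eqref{normal}. With condition 1, this yields $\lambda+\int r\,d\pi>0$. If $b\equiv+\infty$, then $r=0$ by E5, and so $\lambda>0$. Theorem~\ref{thm} is proved.\qed

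\begin{proof}[Proof of Corollary~\ref{cor}]
Here $B=A$, and we may assume that each weight and each tuple converges. Then $\pi$ has at most one extremal for each label, and we absorb its weight into $(r,q,\nu)$. Labels of weight zero receive zero multipliers. By E1, $m$ is the image of Lebesgue measure under the given controls and $\nabla_xf$, so densities with respect to $m$ are functions of time. By \eqref{point}, $|p|\le Cm$ and $|p_H|\le Cm_H$.

Since $|\nabla h|=1$ on $\Ct$, it follows that $\nu^s=0$ and that $|\nu^0|\le C+\|q\|_\infty$ on $\Ct$. On a component of the complement of $\Ct$, the constant $\nu^0$ is zero or obeys the same bound, as one sees by letting $t$ tend to the right endpoint. Likewise, $\nabla h_H(y^*)\nu_H$ has bounded density, so by condition 3 the measure $\nu_H$ has no endpoint parts and $\nu_H^0$ is bounded. The conditions of the theorem now take the stated form.
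\end{proof}

\section{Conclusions}\label{sec:concl}

Under H1--H3, the minimum-time bilevel sweeping problem has a maximum principle for any compact population, with no controllability or calmness assumption. The coordinator's costate contains an integral over individual extremals, and only those that reach the truncation level or exhaust the budget contribute. Monotone multipliers do not suffice for one individual, and function-valued costates do not suffice for a continuum.

Three extensions remain open: moving sets with corners, interactions between individuals, and upper level costs that depend on the individuals' optimal trajectories. In the last case, Proposition~\ref{prop:flat}(a) no longer eliminates the lower level optimality constraint.

\appendix
\section*{Appendix}

{\bf Proof of Proposition~\ref{prop:comp}.} Extend the processes to a common interval with arbitrary controls. Adjoin as states the integral in $\Pi$ and, for each $a$, a variable with velocity in $[\ell(u_a)+u_{0,a}^2,\|\ell\|_\infty+1]$. The dynamics and the integrand of $\Pi$ are affine in $u_{0,a}$. By H1 and H2, the resulting differential inclusion is bounded, has closed graph, and has compact convex values. Its trajectories with bounded initial data therefore have uniformly convergent subsequences, whose limits are trajectories \cite[Theorem 2.5.3]{V}. Filippov's selection theorem provides controls for the limit, whose efforts are at most the final values of the adjoined variables. The endpoint constraints are closed, and the violation of the limit is zero.\qed

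\medskip\noindent{\bf Proof of Proposition~\ref{prop:flat}.} For (a), apply Proposition~\ref{prop:comp} to a minimizing sequence, with $B=\{a\}$, with $(T,y)$ fixed, and with no budget.

For (b), extend each arc $y$ by a constant after $T$. Let $Y_B\subset[0,T']\times C([0,T'];\R^n)$ be the set of pairs with $T\le T'$ that are admissible for $B$. By (a) and Proposition~\ref{prop:comp}, $Y_B$ is compact. These sets are nonempty, and $Y_B\cap Y_{B'}=Y_{B\cup B'}$ because the individuals do not interact. Their intersection is thus nonempty and compact. It is the set of admissible pairs for $A$ with $T\le T'$, and $T$ attains its minimum on it.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:vanish}.} In case (a), $\nabla h\,\nu=q\,m$, and $|\nabla h|=1$ on $\Sigma$. Hence $\nu^s=0$ in both cases, $\nu$ has no atoms, and $q$ is continuous. Put $\hat q(t)=\max_{[t,T^*]}|q|$. We claim that $|\nu^0|\le\hat q$ holds $m$-a.e.

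In case (a), $|\nu^0|=|q|$ at contact times. On a component of the complement of $\Ct$, the constant $\nu^0$ is zero if the component contains $T^*$. Otherwise, its absolute value equals $|q|$ at the right endpoint. In case (b), apply E6 on $I=[t,T^*]$, first with any $c<-\hat q(t)$ and then with any $c>\hat q(t)$. This proves the claim.

Now \eqref{adj} gives $\hat q(t)\le C\int_t^{T^*}\hat q$. Thus $q=0$, and then $\nu=0$.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:est}.} By \eqref{qa}, $|\dot q_a|\le C(|q_a|+|\nu_a|)$. Hence $|q_a(t)|\le C\int_t^{T^*}|\nu_a|$, and the first estimate in \eqref{est1} follows.

By R1 and R2, the inequality $\dot\nu_a>0$ implies $|\nabla h(z_a)|\ge1/2$ and $\nu_a\ge-C(|q_a|+\gamma_a)$. So there is a constant $C_1>0$ such that, on $[t,T^*]$, we have $\dot\nu_a\le0$ almost everywhere on the set where $\nu_a<-c_t$, with
\[
c_t=C_1\Big(\int_t^{T^*}|\nu_a|+\gamma_a\Big).
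\]
Thus $\min\{\nu_a,-c_t\}$ is nonincreasing on $[t,T^*]$. Since $\nu_a(T^*)=0$, we obtain $\nu_a(t)\ge-c_t$, which proves the second estimate in \eqref{est1}.

Take $\Lambda=4C_1$. By Fubini's theorem,
\[
\int_0^{T^*}\exp(\Lambda t)\,(\nu_a)_-\,dt\le\frac14\int_0^{T^*}\exp(\Lambda t)\,|\nu_a|\,dt+C\gamma_a .
\]
Since $|\nu_a|=\nu_a+2(\nu_a)_-$, inequality \eqref{est2} follows.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:closed}.} The subscript $j$ denotes the objects attached to $a_j$ in $(P^{\eps_j})$, with all multipliers and errors divided by $\pi_{a_j}$. We use the same symbol for a function of time and for the corresponding measure on $W$. Put $M_j=M(a_j)$ and $\Xi_j=\lambda k\Pi_{a_j}/\pi_{a_j}$. Rules R1--R3 are unaffected by the scaling. By \eqref{est1} and \eqref{weights},
\begin{equation}\label{errj}
\gamma_j+\iota|p_j(0)|+\|\Delta_j\|_1+\|\Xi_j\|_1\le\eps_j,\qquad\|\nu_j\|_1\le1,\qquad\nu_j\ge-C .
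\end{equation}
We have $z_j\to z$ uniformly and $h(z)\le0$. Therefore,
\begin{equation}\label{contact}
t_j\to t\ \text{ and }\ h(z_j(t_j))>-\eps_j\quad\Longrightarrow\quad t\in\Ct\ \text{ and }\ |\nabla h(z_j(t_j))|\to1 .
\end{equation}

\noindent\emph{Support and free arcs.} Condition E1 follows from \eqref{close} and from the closedness of $\Gamma$, $G$ and the graph of $\bar\partial_xf$. By \eqref{errj}, $\nu\ge-Cm$, so $\nu^0\ge-C$ and $\nu^s\ge0$. On a compact interval disjoint from $\Ct$, rule R1 shows that $\nu_j$ is constant for large $j$, and zero if the interval contains $T^*$. This proves E2, except for the location of $\nu^s$, which is treated below.

\smallskip\noindent\emph{Adjoint equation.} Let $\mu$ be the vector measure on $W$ for which the right-hand side of \eqref{adj} is $\mu(W_t)$. Let $\mu_j$ be the same measure formed from $e_{a_j}^{\eps_j}$. Then $\mu_j\to\mu$ weakly$^*$, and \eqref{qa} gives $|q_j(t)-\mu_j(W_t)|\le C\eps_j$. In particular, $q_j(0)\to\mu(W)$.

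Since $\nu_j\ge-C$, we have $|\mu_j|\le C(\nu_j+Cm_j)$. The measures on the right converge to a measure whose only atoms are those of $\nu$. Hence $q_j(t_j)\to\mu(W_t)$ whenever $t_j\to t$ and $t$ is not such an atom. So \eqref{adj} holds almost everywhere, and we use it to define $q$ everywhere. With this definition,
\begin{equation}\label{qconv}
q_j(t_j)\to q(t)\quad\text{whenever $t_j\to t$ and $t$ is not an atom of $\nu$.}
\end{equation}
In the free case, $q_j(0)-\nu_j(0)\nabla h(z_j(0))\to0$ by \eqref{errj}. If $0\in\Ct$, the gradients tend to a unit vector, so $\nu_j(0)$ converges. If $0\notin\Ct$, then $\nu_j(0)$ converges to the value of $\nu^0$ near $0$. This proves E3.

\smallskip\noindent\emph{Maximum conditions.} By the definition of $\Delta_j$ and by \eqref{alpha},
\begin{gather*}
\langle p_j,f(a_j,x_j,u')-f(a_j,x_j,u_{a_j}^*)\rangle-r_j\big(\ell(u')-\ell(u_{a_j}^*)\big)\le\Delta_j,\\
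\alpha_j\big[M_j(u_0'-\alpha_j)s_j-r_j((u_0')^2-\alpha_j^2)\big]\le\gamma_j+\Xi_j .
\end{gather*}
Integrating against nonnegative continuous functions on $W$ and using \eqref{errj}, we obtain E4.

\smallskip\noindent\emph{Complementarity.} By E1, $\int L\,dm\le b(a)$. If $r>0$, then $\tilde J_{a_j}(T^*)>b(a_j)$ for large $j$, and $\tilde J_{a_j}(T^*)\to\int L\,dm$. So equality holds. Next, $\sigma\chi'\le2\chi$ and \eqref{nu} give $|h(z_j)\dot\nu_j|\le3\Xi_j$. For $\phi\in C^1$ with $\phi(0)=0$, it follows that
\[
\int_0^{T^*}\nu_j\,\frac d{dt}\big(\phi\,h(z_j)\big)\,dt=-\int_0^{T^*}\phi\,h(z_j)\dot\nu_j\,dt\longrightarrow0 .
\]
The left-hand side converges to the integral in E5.

\smallskip\noindent\emph{Proof of E6(i).} By \eqref{contact}, \eqref{qconv} and the compactness of $I$, there is $\beta>0$ with the following property for large $j$: if $t\in I$, $|h(z_j(t))|<\eps_j$ and $\nu_j(t)<c$, then $M_js_j(t)\le-\beta$. By R1 and R2, $\dot\nu_j\le0$ almost everywhere on $I\cap\{\nu_j<c\}$. Hence $\min\{\nu_j,c\}$ is nonincreasing on $I$.

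There is thus $\sigma_j\in I$ such that $\nu_j\ge c$ before $\sigma_j$, while after $\sigma_j$ the function $\nu_j$ is nonincreasing with values in $[-C,c]$. Pass to a subsequence with $\sigma_j\to\sigma$. Before $\sigma$, we get $\nu\ge c\,m$. After $\sigma$, Helly's theorem gives $\nu=\psi(t)\,m$, with $\psi\le c$ nonincreasing. If $T^*\in I$, the bound $\nu_j\ge\min\{0,c\}$ on $I$ also passes to the limit. This proves E6(i).

\smallskip\noindent\emph{Intervals without critical times.} Let $I$ be a compact interval disjoint from $\Sigma$. Let $c$ be such that, along every subsequence,
\begin{equation}\label{star}
\liminf_j\Big(c-\langle q_j(t_j),\nabla h(z_j(t_j))\rangle-\frac{2r_j}{M_j}\Big)>0\quad\text{whenever }t_j\to t\in I\cap\Ct .
\end{equation}
We claim that $\max\{\nu_j,c\}$ is nondecreasing on $I$ for large $j$.

Let $I_\beta$ be the set of times in $[0,T^*]$ within distance $\beta$ of $I$. There is $\beta>0$ such that, for large $j$, at every $t\in I_\beta$ with $h(z_j(t))\ge0$,
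\begin{gather}
\nu_j>c\ \Longrightarrow\ M_js_j\ge2r_j+\beta,\label{two1}\\
\langle\nabla h(z_j),f(a_j,x_j,u_{a_j}^*)-v^*\rangle\le M_j-\beta .\label{two2}
\end{gather}
Otherwise, letting $\beta\to0$ and using \eqref{close} and \eqref{contact}, we would contradict \eqref{star} or find a point of $I\cap\Sigma$.

Put $O_j=\{t\in I_\beta:\nu_j(t)>c,\ h(z_j(t))>0\}$. By \eqref{two1} and R3, $\alpha_j=1$ almost everywhere on $O_j$. By \eqref{two2}, \eqref{contact}, the bound $\theta\le2\eps_j$, and R1, for large $j$ we have
\[
\frac d{dt}h(z_j)\le-\frac\beta4\quad\text{and}\quad\dot\nu_j\le0\qquad\text{a.e.\ on }O_j .
\]
Both inequalities that define $O_j$ are therefore preserved backwards in time. If $t\in O_j\cap I$, then $O_j$ contains $[t',t]$, where $t'$ is the left endpoint of $I_\beta$. There are two cases.
\begin{itemize}
\item If $t'>0$, then $t-t'\ge\beta$, and $h(z_j(t'))\ge\beta^2/4$. This is impossible for large $j$.
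\item If $t'=0$, then $h(z_j(0))>0$ and $M_js_j(0)\ge\beta$. The first inequality is impossible for prescribed initial positions. The second is impossible for free ones and large $j$, by \eqref{errj}.
\end{itemize}
Hence $O_j\cap I=\emptyset$. By R1, $\dot\nu_j\ge0$ almost everywhere on $I\cap\{\nu_j>c\}$, which proves the claim.

\smallskip\noindent\emph{Location of $\nu^s$, and proof of E6(ii).} Let $t_0\notin\Sigma$, and let $I$ be a compact interval, disjoint from $\Sigma$, that is a neighborhood of $t_0$ in $[0,T^*]$. Since $q_j$ and $r_j$ are uniformly bounded, \eqref{star} holds for some large $c$. The claim, together with $\|\nu_j\|_1\le1$ and $\nu_j(T^*)=0$, shows that the $\nu_j$ are uniformly bounded near $t_0$. So $\nu^s$ vanishes near $t_0$, and E2 is complete.

Finally, let $I$ and $c$ be as in E6(ii). Then \eqref{star} holds by \eqref{qconv}, so $\max\{\nu_j,c\}$ is nondecreasing on $I$. The $\nu_j$ are uniformly bounded on $I$ by the previous paragraph, and we pass to the limit as for E6(i).\qed

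\medskip\noindent{\bf Verification of Example~\ref{ex:1}.} Let $\bar x(t)=1+t$ on $[0,2]$, and let $\dot{\bar x}=\min\{2,2+g(\bar x)\}$ for $t\ge2$. Consider any feasible process. Where $x>y-1$, we have $\dot x\le1+g(x)$. Almost everywhere on $\{x=y-1\}$, we have $\dot x=\dot y\le2$ and $\dot x\le2+g(x)$. On $[0,2]$, we have $y-1\le2t-1\le\bar x$, and $g$ vanishes on $(-\infty,4]$. Hence $x\le\bar x$ on $[0,2]$. Afterwards, $\dot x\le\min\{2,2+g(x)\}$, so $x\le\bar x$ and $y\le\bar x+1$ by comparison.

The arc $y^*$ equal to $2t$ on $[0,2]$ and to $\bar x+1$ afterwards is admissible, with response $\bar x$. It is therefore optimal. Every response coincides with $\bar x$ for $t\ge2$, and an optimal one has $u^*=u_0^*=1-g(\bar x)_+/2$ there.

In Corollary~\ref{cor}, $r_a=0$ and $\lambda>0$. Where $g(\bar x)>0$, the control $u^*$ is interior, so $p_a=0$. Where $g(\bar x)<0$, the control $v^*$ is interior, so $p_H=0$, and the conservation law gives $p_a=\lambda/(2+g(\bar x))\ge\lambda/2$. These two regimes alternate infinitely often. Since $q_a$ is Lipschitz, every representative of $\nu_a=p_a-q_a$ has unbounded variation on $[2,T^*]$. Only the maximum conditions and the conservation law were used. The same argument thus shows that the conditions of \cite{PK} cannot hold here with $\lambda>0$ and $r=0$.\qed

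\medskip\noindent{\bf Verification of Example~\ref{ex:2}.} Let $\xi=y-1$ be the position of the rear boundary point along an admissible pair. Suppose that $\xi(t)>2t$ for some $t$. The running maximum of $\xi(t)-2t$ is then Lipschitz and not constant. So there is $t\in(0,T)$ with $\dot\xi(t)>2$ and $\xi(t)-\xi(t')\ge2(t-t')$ for all $t'\le t$. Away from the rear boundary point, the velocity of an individual is at most $3/2$. Hence every individual is at $\xi(t)$ at time $t$. The individual $a=\xi(t)\in[0,1]$ satisfies $x_a(t+\sigma)\le\xi(t)+2\sigma+o(\sigma)$ as $\sigma\downarrow0$, and so it leaves the moving set. This contradiction shows that $T\ge1/2$.

The value $1/2$ is attained by $y^*=1+2t$, with optimal responses $x_a^*=2t$ and $u_a^*=u_{0,a}^*=1-g(2t-a)/2$. For a finite set $B$, the motion $\dot\xi=2+\min_{a\in B}g(\xi-a)$ is admissible and reaches the exit strictly earlier.

For an extremal with label $a$, we have $r=0$. By E1, $m$ and $\nu$ are carried by $\{v=2,\ u=u_a^*(t)\}$. For $t\ne a/2$, the control $u_a^*(t)$ is interior, so E4 gives $p=0$ at these times. Thus $p$ is concentrated at $t=a/2$, where $p=\nu^s\ge0$ and $F=1+u_0\in[1,2]$. Since $v^*$ is interior, $p_H=0$. Condition 4 now shows that, if $\lambda>0$, the image of $\|p\|\,d\pi$ under $e\mapsto a$ is equivalent to Lebesgue measure on $[0,1]$. In particular, no countable set of labels carries $\pi$.\qed

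\end{document}
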